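# Bayes Rule for Probabilistic Programs via Near-Isometries

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probabilistic program with continuous random choices typically gives probability zero to the output on which it is to be conditioned. Saad [2026] showed that the posterior over traces nevertheless has an explicit density, provided that the output along each path is a $C^1$ constant-rank function of the continuous choices. The original proof rests on Federer's coarea formula for rectifiable sets and on a measurability theorem of Mattila and Mauldin.

This article proves the same theorem, under the same hypotheses, from the rank theorem of calculus, Tonelli's theorem, and three basic properties of Hausdorff measure. Locally, a constant-rank map equals its own derivative, composed on both sides with maps that almost preserve distances. One comparison with the linear case then yields the disintegration identity, the measurability of the kernel, and the sigma-finiteness of the base measure. The proof uses no area or coarea formula, no nonlinear change of variables, and no rectifiability.

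## 1 Introduction

Running a probabilistic program produces a random trace $X$ and an output $Z=t(X)$. Inference asks for the law of $X$ given $Z=z$. The following program shows the geometry that this question can involve.

```
b = sample bernoulli(0.5)
x = sample normal(0,1)
y = sample normal(0,1)
if b == 0 then e = [x+y, (x+y)*(x+y)] else e = [x, y]
return e
```

The first branch collapses the plane onto a parabola, while the second fills the plane. An observation on the parabola should be attributed entirely to the first branch, with a posterior spread along a line $x+y=\text{const}$. A program with loops may have infinitely many such branches, whose images overlap and differ in dimension.

Saad [2026] gives a Bayes rule for all these situations. Among the paths that can produce $z$, keep those of least rank. On their fibers, divide the prior density by the Jacobian of the observation map, and normalize. Our aim is a short proof of this rule from first principles. The literature offers two routes to it.

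### 1.1 Disintegration via Geometric Measure Theory

The original proof shows that the image of each path is countably rectifiable. It cuts the observation map into Lipschitz pieces and applies the coarea formula for maps between rectifiable sets [Federer 1969; Theorem 3.2.22]. Borel measurability of the kernel comes separately, from Mattila and Mauldin [1997; Theorem 6.1] and a monotone-class argument. Sigma-finiteness is a third argument, which passes through analytic sets and Borel regularity. Most of the depth lies in the cited theorems, which are designed for much rougher objects than $C^1$ maps of constant rank.

### 1.2 Disintegration via Riemannian Volumes

For submersions, the coarea formula has a classical proof by calculus [Nicolaescu; §2]. One straightens the fibers, changes variables, and checks an identity between determinants.

The first branch above is not a submersion, so this route needs the rank theorem first. It also produces Riemannian volumes on individual submanifolds, whereas the Bayes rule compares overlapping images through a common Hausdorff measure. Identifying the two requires the area formula. The usual proof of that formula is a further argument, which cuts the domain into pieces on which a map is almost linear.

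### 1.3 This Work: Disintegration via Near-Isometries

We show that this last kind of argument suffices by itself. Near any point, a constant-rank map $f$ factors exactly as
$$
f=\beta\circ T\circ\alpha, \tag{1}
$$
where $T$ is its derivative at that point, and $\alpha,\beta$ distort distances by a factor $c$ as close to $1$ as we like. The map $\alpha$ carries fibers of $f$ into fibers of $T$. The fiber measures of $f$ therefore agree with those of $T$ up to a power of $c$, **at every observation**. For $T$, everything we need is Tonelli's theorem. Since the comparison has no exceptional set, letting $c\downarrow1$ proves measurability along with the identity.

*Scope.* The theorem and its rank-stratified base measure are due to Saad, and the formula for a single map is a known case of Federer's. Our contribution is the proof. We treat the disintegration theorem and its Bayes rule, and do not revisit their application to likelihood weighting.

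*Contributions.*

- **(C1)** We derive the disintegration along one constant-rank map, its measurability, and the sigma-finiteness of the image from the factorization (1) (§3).
- **(C2)** We obtain the theorem for whole programs by one summation, without intermediate disintegrations for paths (§4).

The theorem is stated in §2, and §5 discusses earlier proofs. Appendix A lists the facts we assume and settles the linear case. Appendix B contains the remaining proofs.

## 2 Traces, Observations, and the Bayes Rule

**Notation.** We write $\mathsf L^d$ for Lebesgue measure and $\mathsf H^k$ for normalized Hausdorff measure. The space $\mathbb R^0$ is a point of $\mathsf L^0$-measure one.

Let $U\subset\mathbb R^d$ be open, and let $f:U\to\mathbb R^n$ be $C^1$ of constant rank $m$. The Jacobian $J_f(w)$ is the product of the $m$ nonzero singular values of $f'(w)$, with $J_f=1$ if $m=0$. It is positive and continuous. The *fiber measure* of $f$ at $z$ is
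$$
\Lambda_f(B\mid z):=\int_{B\cap f^{-1}(z)}\frac{\mathsf H^{d-m}(\mathrm dw)}{J_f(w)}
\qquad(B\subset U\text{ Borel}). \tag{2}
$$
It is zero whenever $z\notin f(U)$.

### 2.1 Trace Space

We use the model of Saad [2026; §§5–7]. A trace consists of a control-flow path $\pi$, the values $a$ of its discrete samples, and the vector $w$ of its continuous samples. We call the pair $i=(\pi,a)$ a *cell*. There are countably many cells, and each comes with:

- a Borel set $\mathsf X_i\subset\mathbb R^{d_i}$, consisting of the vectors $w$ that pass the guards;
- an open set $U_i\supset\mathsf X_i$ and a $C^1$ map $t_i:U_i\to\mathbb R^{n_i}$ of constant rank $m_i$.

In the original model, $d_i,n_i,m_i$ depend only on $\pi$. We do not need this restriction.

The trace space is $\mathsf X:=\coprod_i\mathsf X_i$, with base measure
$$
\lambda_{\mathsf X}(B):=\sum_i\mathsf L^{d_i}(B_i),\qquad B_i:=\{w\mid(i,w)\in B\}.
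$$
The prior $\mu_{\mathsf X}$ is any probability measure with a density $p_{\mathsf X}$ with respect to $\lambda_{\mathsf X}$.

### 2.2 Observation Space

Observations lie in $\mathsf Z:=\coprod_{n\ge0}\mathbb R^n$. The observation map is $t(i,w):=t_i(w)$, and $\mu_{\mathsf Z}:=\mu_{\mathsf X}\circ t^{-1}$. With $\min\varnothing:=\infty$, put
$$
\mathsf Z_i:=t_i(U_i),\qquad
\operatorname{rank}(z):=\min\{m_i\mid z\in\mathsf Z_i\},\qquad
\mathsf Z^{(n,m)}:=\{z\in\mathbb R^n\mid\operatorname{rank}(z)=m\}.
$$
Saad's observation base measure, kernel, and unweighted reference measure are
$$
\begin{aligned}
\lambda_{\mathsf Z}(C)&:=\sum_{n\ge0}\sum_{m=0}^n\mathsf H^m\big(C\cap\mathsf Z^{(n,m)}\big),\\
\lambda_{\mathsf X|\mathsf Z}(B\mid z)&:=\sum_i\mathbf 1(\operatorname{rank}(z)=m_i)\,\Lambda_{t_i}(B_i\mid z),\\
\eta_{\mathsf X|\mathsf Z}(B\mid z)&:=\sum_i\mathsf H^{d_i-m_i}\big(B_i\cap t_i^{-1}(z)\big).
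\end{aligned} \tag{3}
$$
The original kernel also carries a factor $\mathbf 1(z\in\mathsf Z_\pi)$, where $\mathsf Z_\pi:=\bigcup_a\mathsf Z_{(\pi,a)}$. We omit it because the fibers of $\pi$ are empty outside $\mathsf Z_\pi$.

### 2.3 The Main Theorem

A *disintegration* of $\mu_{\mathsf X}$ through $t$ is a probability kernel $\mu_{\mathsf X|\mathsf Z}$ that satisfies $\mu_{\mathsf X}=\int\mu_{\mathsf X|\mathsf Z}(\cdot\mid z)\,\mu_{\mathsf Z}(\mathrm dz)$ and is concentrated on $t^{-1}(z)$ for $\mu_{\mathsf Z}$-a.e. $z$.

**Theorem 2.1** (Saad [2026; Theorems 7.1 and 7.3, with Theorem 4.2]).

1. *The strata $\mathsf Z^{(n,m)}$ are Borel, and $\lambda_{\mathsf Z}$ is sigma-finite.*

2. *$\lambda_{\mathsf X|\mathsf Z}$ is a transition kernel, concentrated on $t^{-1}(z)$ for every $z$. For all measurable $B\subset\mathsf X$,*
$$
\lambda_{\mathsf X}(B)=\int_{\mathsf Z}\lambda_{\mathsf X|\mathsf Z}(B\mid z)\,\lambda_{\mathsf Z}(\mathrm dz). \tag{4}
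$$
*A single countable cover of $\mathsf X$ witnesses that $\lambda_{\mathsf X|\mathsf Z}(\cdot\mid z)$ is sigma-finite for $\lambda_{\mathsf Z}$-a.e. $z$.*

3. *The function $p_{\mathsf Z}(z):=\int p_{\mathsf X}(x)\,\lambda_{\mathsf X|\mathsf Z}(\mathrm dx\mid z)$ is a density of $\mu_{\mathsf Z}$ with respect to $\lambda_{\mathsf Z}$, and it lies in $(0,\infty)$ for $\mu_{\mathsf Z}$-a.e. $z$. There is a disintegration of $\mu_{\mathsf X}$ that satisfies, for all such $z$ and with $x=(i,w)$,*
$$
\mu_{\mathsf X|\mathsf Z}(\mathrm dx\mid z)
=\frac{p_{\mathsf X}(x)}{p_{\mathsf Z}(z)}\,\lambda_{\mathsf X|\mathsf Z}(\mathrm dx\mid z)
=\frac{p_{\mathsf X}(x)\,\mathbf 1(\operatorname{rank}(z)=m_i)}{p_{\mathsf Z}(z)\,J_{t_i}(w)}\,\eta_{\mathsf X|\mathsf Z}(\mathrm dx\mid z). \tag{5}
$$

## 3 Disintegration within a Single Cell

Throughout this section, $f:U\to\mathbb R^n$ is a $C^1$ map of constant rank $m$ on an open set $U\subset\mathbb R^d$.

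### 3.1 Exact Linearization

For $r,s\in[0,\infty]$ and $c\ge1$, write $r\asymp_c s$ if $r\le cs$ and $s\le cr$. This relation is preserved by countable sums and by integration. When two such relations are chained, their constants multiply.

A *$c$-isometry* is a bijection between open subsets of a Euclidean space that is $c$-Lipschitz and has a $c$-Lipschitz inverse.

**Proposition 3.1.** *Let $w\in U$, $T:=f'(w)$, and $c>1$. There are open balls $V$ and $W$, with $w\in V\subset U$ and $W\subset\mathbb R^n$, and $c$-isometries $\alpha$ on $V$ and $\beta$ on $W$, such that*
$$
T\alpha(V)\subset W,\qquad f=\beta\circ T\circ\alpha\ \text{ on }V,\qquad J_f\asymp_cJ_T\ \text{ on }V.
$$

This is the rank theorem, with both changes of coordinates normalized to have the identity as derivative. The normalization moves all the stretching into $T$, so no determinant of $\alpha$ or $\beta$ ever has to be computed.

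### 3.2 Local Disintegration

**Theorem 3.2.**

1. *The image $f(U)$ is a countable union of Borel sets of finite $\mathsf H^m$-measure.*
2. *For each Borel set $B\subset U$, the function $\Lambda_f(B\mid\cdot)$ is Borel, and*
$$
\int_{\mathbb R^n}\Lambda_f(B\mid z)\,\mathsf H^m(\mathrm dz)=\mathsf L^d(B).
$$

With $f=t_i$, the second part is Theorem 6.1 of Saad [2026]. The proof partitions only the domain, and $\Lambda_f$ is additive in $B$. Self-intersections and overlaps of the image therefore need no attention.

## 4 Disintegration of Whole Programs

### 4.1 Observation Base Measure

Theorem 3.2 integrates each cell against its own Hausdorff measure. The next result converts all these integrals into integrals against $\lambda_{\mathsf Z}$.

**Proposition 4.1.** *The strata are Borel, and $\lambda_{\mathsf Z}$ is sigma-finite. If $m\le n$ and a Borel function $g:\mathbb R^n\to[0,\infty]$ vanishes wherever $\operatorname{rank}(z)>m$, then*
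$$
\int_{\mathbb R^n}g\,\mathrm d\mathsf H^m=\int_{\mathsf Z^{(n,m)}}g\,\mathrm d\lambda_{\mathsf Z}. \tag{6}
$$

This explains the rank indicator in (5). A cell of rank $m$ never produces an observation of higher rank, and the observations of lower rank form an $\mathsf H^m$-null set.

### 4.2 Global Disintegration and Posterior Density

Applying (6) to $g=\Lambda_{t_i}(B_i\mid\cdot)$ and summing over cells gives (4). Weighting by $p_{\mathsf X}$ and normalizing gives (5). Appendix B carries out both steps.

**Remark 4.2.** The intermediate results of Saad [2026] are special cases. Theorems 6.2 and 6.3 there are parts 1 and 2 of Theorem 2.1, which do not involve the prior, applied to the cells of one path. Proposition 7.2 there is (6) with $m=m_\pi$ and $g=\mathbf 1_{C\cap\mathsf Z_\pi}$.

## 5 Related Work

### 5.1 Explicit Conditional Densities

Saad [2026] gives the only earlier proof of Theorem 2.1 that we know. Both proofs use the rank theorem, Tonelli's theorem, and facts (H1)–(H3) below. They differ in what else they need.

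| Step | Original proof | This proof |
|---|---|---|
| Identity for one map | Coarea formula for rectifiable sets | Comparison with the linear case, using (1) |
| Measurability | Mattila–Mauldin theorem and a monotone class | Limit of the same comparison |
| Sigma-finiteness | Rectifiability, analytic sets, Borel regularity | Read off from (1) |

Diaconis et al. [2013] obtain conditional densities on manifolds from the coarea formula, and Negro [2021] uses it to compute marginal densities under $C^1$ maps. Da Costa et al. [2025] build disintegrations from elementary operations, for a single map whose derivative is almost everywhere surjective.

A preference for lower-dimensional explanations of an observation already appears in Wu et al. [2018]. The passage from (4) to (5) is standard [Chang and Pollard 1997], and our argument for it is essentially Saad's. So is the null-set observation behind (6).

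### 5.2 Proofs of the Coarea Formula

Cutting a domain into almost linear pieces and sending the distortion to $1$ is a classical device, which we take from Federer [1969; §3.2] and Evans and Gariepy [2015; §§3.3–3.4]. The latter treat Lipschitz maps and the full-rank Jacobian, and they establish measurability in a separate lemma. Expressing the rank theorem through the derivative $f'(w)$ is also classical [Rudin 1976; Theorem 9.32]. What we add is to make both changes of coordinates near-isometric and to compare fibers at every point. This handles all ranks at once and removes the measurability lemma.

Closest in outline is the proof of Esmayli et al. [2026] for Lipschitz maps into metric spaces. They factor the map through a projection on compact pieces and use Fubini's theorem. Their much more general setting also calls for the area formula and the coarea inequality.

Proofs for submersions in terms of Riemannian volumes are given by Nicolaescu, by Malajovich and Rojas [2000; Appendix B], and by Brylinski and Brylinski [2026]. The constant-rank formula is recorded by Larsson [2026; Lemma A.1] as a consequence of Federer's theorem.

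## A Technical Lemmas

Besides linear algebra, the mean value inequality, and basic integration theory, we assume four facts. The first three are in Evans and Gariepy [2015; Chapter 2]. The fourth is the rank theorem [Zorich 2015; §8.6.2].

- **(H1)** $\mathsf H^k$ is a measure on the Borel sets, $\mathsf H^0$ is counting measure, and $\mathsf H^k=\mathsf L^k$ on $\mathbb R^k$.
- **(H2)** If $h$ is $c$-Lipschitz on $E$, then $\mathsf H^k(h(E))\le c^k\,\mathsf H^k(E)$.
- **(H3)** If $\mathsf H^k(E)<\infty$ and $m>k$, then $\mathsf H^m(E)=0$.
- **(R)** Let $f$ be a $C^1$ map of constant rank $m$ from a neighborhood of $w\in\mathbb R^d$ into $\mathbb R^n$. Then $f=\beta_0\circ P\circ\alpha_0$ near $w$. Here $P(u_1,\dots,u_d)=(u_1,\dots,u_m,0,\dots,0)$, and $\alpha_0,\beta_0$ are $C^1$ diffeomorphisms between open subsets of $\mathbb R^d$ and of $\mathbb R^n$, respectively.

By (H2), a $c$-isometry $h$ satisfies $\mathsf H^k(h(E))\asymp_{c^k}\mathsf H^k(E)$. By (H1) and (H2), $\mathsf H^k$ is Lebesgue measure on each $k$-dimensional affine subspace.

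**Lemma A.1.** *Let $T:\mathbb R^d\to\mathbb R^n$ be linear of rank $m$, and let $E\subset\mathbb R^d$ be Borel. Then $\Lambda_T(E\mid\cdot)$ is Borel, and its $\mathsf H^m$-integral is $\mathsf L^d(E)$.*

*Proof.* Orthogonal changes of coordinates do not affect the claim. By the singular value decomposition, we may thus assume that $T(u,v)=(Du,0)$ for $(u,v)\in\mathbb R^m\times\mathbb R^{d-m}$, where $D$ is positive diagonal and $\det D=J_T$.

Put $E_u:=\{v\mid(u,v)\in E\}$. The function $\Lambda_T(E\mid\cdot)$ vanishes off $\mathbb R^m\times\{0\}$, and
$$
\Lambda_T\big(E\mid(y,0)\big)=\frac{\mathsf L^{d-m}(E_{D^{-1}y})}{\det D}.
$$
By Tonelli's theorem, $u\mapsto\mathsf L^{d-m}(E_u)$ is Borel with integral $\mathsf L^d(E)$. Rescaling the coordinates by $y=Du$ finishes the proof. ∎

## B Deferred Proofs

### Proof of Proposition 3.1

Write $f=\beta_0\circ P\circ\alpha_0$ near $w$, as in (R). Set $M:=\alpha_0'(w)$ and $N:=\beta_0'(P\alpha_0(w))$, so that $T=NPM$ by the chain rule. The diffeomorphisms
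$$
\alpha:=M^{-1}\circ\alpha_0,\qquad\beta:=\beta_0\circ N^{-1}
$$
satisfy $f=\beta\circ T\circ\alpha$ near $w$, with $\alpha'(w)=\mathrm{Id}$ and $\beta'(T\alpha(w))=\mathrm{Id}$.

Suppose that a diffeomorphism $h$ satisfies $\|h'-\mathrm{Id}\|\le1-1/c$ on an open ball. The mean value inequality for $h-\mathrm{Id}$ gives, for $p,q$ in that ball,
$$
\tfrac1c\,|p-q|\le|h(p)-h(q)|\le\big(2-\tfrac1c\big)|p-q|\le c\,|p-q|.
$$
So $h$ is a $c$-isometry there.

By continuity of the derivatives, we may choose such a ball $W$ for $\beta$ around $T\alpha(w)$, and such a ball $V$ for $\alpha$ around $w$. Shrink $V$ until the factorization holds on $V$, $T\alpha(V)\subset W$, and $J_f\asymp_cJ_f(w)=J_T$ on $V$. ∎

### Proof of Theorem 3.2

Fix $c>1$. Countably many of the balls from Proposition 3.1 cover $U$; call them $V_1,V_2,\dots$. Let $V$ be one of them, with its associated $T,\alpha,\beta,W$.

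*Part 1.* The set $f(V)$ is sigma-compact, hence Borel. It is the image under $\beta$ of $T\alpha(V)$, a bounded subset of an $m$-dimensional subspace. So $\mathsf H^m(f(V))<\infty$ by (H2).

*Part 2.* Suppose first that $B\subset V$. The set $\alpha(B)$ is Borel, because $\alpha$ is a homeomorphism onto an open set. By Lemma A.1, the function $g:=\Lambda_T(\alpha(B)\mid\cdot)$ is Borel. It vanishes off $W$. Define the Borel function
$$
G:=g\circ\beta^{-1}\ \text{ on }\beta(W),\qquad G:=0\ \text{ elsewhere}.
$$

If $z\notin\beta(W)$, then $\Lambda_f(B\mid z)=0=G(z)$. If $z=\beta(y)$ with $y\in W$, then the injectivity of $\beta$ gives $\alpha(B\cap f^{-1}(z))=\alpha(B)\cap T^{-1}(y)$. Therefore
$$
\Lambda_f(B\mid z)\ \asymp_c\ \frac{\mathsf H^{d-m}(B\cap f^{-1}(z))}{J_T}\ \asymp_{c^{d-m}}\ \frac{\mathsf H^{d-m}(\alpha(B)\cap T^{-1}(y))}{J_T}=G(z).
$$
Moreover,
$$
\int G\,\mathrm d\mathsf H^m\ \asymp_{c^m}\ \int g\,\mathrm d\mathsf H^m=\mathsf L^d(\alpha(B))\ \asymp_{c^d}\ \mathsf L^d(B).
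$$
The first comparison is (H2) for $\beta$, extended from indicators to nonnegative Borel functions by linearity and monotone convergence. The equality is Lemma A.1. The last comparison is (H2) for $\alpha$.

A general Borel set $B\subset U$ is the disjoint union of the Borel sets $(B\cap V_j)\setminus\bigcup_{l<j}V_l$. Summing their functions $G$ gives a Borel function $G_c$ such that
$$
\Lambda_f(B\mid z)\asymp_{c^{d-m+1}}G_c(z)\ \text{ for every }z,
\qquad
\int G_c\,\mathrm d\mathsf H^m\asymp_{c^{d+m}}\mathsf L^d(B). \tag{7}
$$

Such a function exists for each $c>1$. By the first relation in (7), $G_{1+1/k}\to\Lambda_f(B\mid\cdot)$ pointwise in $[0,\infty]$ as $k\to\infty$. Hence $\Lambda_f(B\mid\cdot)$ is Borel. We may now integrate the first relation and combine it with the second:
$$
\int\Lambda_f(B\mid z)\,\mathsf H^m(\mathrm dz)\ \asymp_{c^{2d+1}}\ \mathsf L^d(B).
$$
Letting $c\downarrow1$ gives the identity. ∎

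### Proof of Proposition 4.1

By Theorem 3.2(1), each $\mathsf Z_i$ is Borel. So are the sets $\{\operatorname{rank}\le m\}=\bigcup_{m_i\le m}\mathsf Z_i$, and hence the strata.

The stratum $\mathsf Z^{(n,m)}$ is covered by the sets $\mathsf Z_i$ with $(n_i,m_i)=(n,m)$. By Theorem 3.2(1) again, it is a countable union of Borel sets of finite $\mathsf H^m$-measure. The strata are disjoint, so $\lambda_{\mathsf Z}$ agrees with $\mathsf H^m$ on $\mathsf Z^{(n,m)}$. It vanishes off the strata, and is therefore sigma-finite.

By (H3), we also have $\mathsf H^m(\mathsf Z^{(n,k)})=0$ for $k<m$. Thus $g$ vanishes $\mathsf H^m$-a.e. outside $\mathsf Z^{(n,m)}$, which proves (6). ∎

### Proof of Theorem 2.1

*Part 1* is contained in Proposition 4.1.

*Part 2.* By (2) and (3), $\lambda_{\mathsf X|\mathsf Z}(\cdot\mid z)$ is a measure concentrated on $t^{-1}(z)$. It is measurable in $z$ by Theorem 3.2(2) and part 1.

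The function $\Lambda_{t_i}(B_i\mid\cdot)$ vanishes off $\mathsf Z_i$, and $\operatorname{rank}\le m_i$ on $\mathsf Z_i$. Theorem 3.2(2), identity (6), and monotone convergence give
$$
\begin{aligned}
\lambda_{\mathsf X}(B)
&=\sum_i\int_{\mathbb R^{n_i}}\Lambda_{t_i}(B_i\mid z)\,\mathsf H^{m_i}(\mathrm dz)\\
&=\sum_i\int_{\mathsf Z^{(n_i,m_i)}}\Lambda_{t_i}(B_i\mid z)\,\lambda_{\mathsf Z}(\mathrm dz)
=\int_{\mathsf Z}\lambda_{\mathsf X|\mathsf Z}(B\mid z)\,\lambda_{\mathsf Z}(\mathrm dz).
\end{aligned}
$$
This is (4). Now cover $\mathsf X$ by countably many measurable sets $K$ with $\lambda_{\mathsf X}(K)<\infty$. By (4), all the values $\lambda_{\mathsf X|\mathsf Z}(K\mid z)$ are finite outside a single $\lambda_{\mathsf Z}$-null set.

*Part 3.* Put $Q(B\mid z):=\int_Bp_{\mathsf X}(x)\,\lambda_{\mathsf X|\mathsf Z}(\mathrm dx\mid z)$. By linearity and monotone convergence, $Q$ is a kernel, and (4) extends from sets to nonnegative measurable functions. Apply it to $p_{\mathsf X}\mathbf 1_{B\cap t^{-1}(C)}$, for measurable $C\subset\mathsf Z$. Since the kernel at $z$ is concentrated on $t^{-1}(z)$, we obtain
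$$
\mu_{\mathsf X}\big(B\cap t^{-1}(C)\big)=\int_CQ(B\mid z)\,\lambda_{\mathsf Z}(\mathrm dz). \tag{8}
$$

Taking $B=\mathsf X$ shows that $p_{\mathsf Z}=Q(\mathsf X\mid\cdot)$ is a density of $\mu_{\mathsf Z}$. It is integrable, hence finite $\lambda_{\mathsf Z}$-a.e. So the set $\mathsf Z_+:=\{0<p_{\mathsf Z}<\infty\}$ has $\mu_{\mathsf Z}$-measure one.

Define $\mu_{\mathsf X|\mathsf Z}(\cdot\mid z):=Q(\cdot\mid z)/p_{\mathsf Z}(z)$ for $z\in\mathsf Z_+$, and $\mu_{\mathsf X|\mathsf Z}(\cdot\mid z):=\mu_{\mathsf X}$ otherwise. This is a probability kernel, concentrated on $t^{-1}(z)$ for $z\in\mathsf Z_+$. Taking $C=\mathsf Z_+$ in (8) gives
$$
\mu_{\mathsf X}(B)=\int_{\mathsf Z_+}\mu_{\mathsf X|\mathsf Z}(B\mid z)\,p_{\mathsf Z}(z)\,\lambda_{\mathsf Z}(\mathrm dz)=\int_{\mathsf Z}\mu_{\mathsf X|\mathsf Z}(B\mid z)\,\mu_{\mathsf Z}(\mathrm dz).
$$
So $\mu_{\mathsf X|\mathsf Z}$ is a disintegration. The first equality in (5) is its definition, and the second follows from (2) and (3). ∎
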